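# Predicting nearly as well as the best pruning of a planar decision graph, without duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Takimoto and Warmuth proved that an on-line algorithm with one multiplicatively updated weight per pruning of a planar decision graph can be simulated exactly in linear time per trial. We give a simpler proof, which uses neither faces nor a dual graph. A single deletion rule shrinks the graph to the path of the current instance, and the weights left on that path are the ones needed for the prediction. Planarity is used only through the observation that no path runs to the left of the leftmost path.

## 1. Introduction

A decision tree can have exponentially many prunings, yet it is possible to compete with all of them efficiently. Helmbold and Schapire [5] showed this by building on context tree weighting [12]. Takimoto and Warmuth [10] extended the result to planar directed acyclic graphs (dags). There an instance is a source–sink path, and a pruning is a set of edges that meets every such path exactly once. Their main result (Proposition 1 together with Theorem 8 of [10]) is that a wide class of algorithms that keep a weight for every pruning can be run in time linear in the number of edges per trial.

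The whole difficulty is to compute, for each edge of the instance, the total weight of the prunings that contain it. The proof in [10] builds a dual dag on the faces and shows that the prunings correspond to its paths. It then restates the learning problem on the dual and applies the forward–backward algorithm. Three facts about plane graphs are taken for granted on the way: each inner face is bounded by two directed paths, the dual is again a planar dag, and dualizing twice returns the original graph.

The correspondence can also be derived from the duality of cuts and cycles in plane graphs, but this moves the topology into the quoted theorem. The later treatment by path kernels [11] also rests on sums over paths, and the related algorithms for counting minimum cuts in planar graphs [2,3] pass through a dual graph as well.

In this paper we stay in the given graph and use one rule. Suppose that a path $Q$ without side branches has the same endpoints as another path $A$. Then we *fold* $Q$ onto $A$:

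> Delete $Q$, and multiply the weight of each edge of $A$ by the sum of the weights on $Q$.

In any dag, this preserves the total weight of the prunings through each remaining edge. In a planar dag we can go on folding until only the instance is left.

For example, take the edges $1=(\mathtt s,p)$, $2=(p,\mathtt t)$, $3=(p,r)$, $4=(\mathtt s,r)$, $5=(r,\mathtt t)$ and the instance $\{4,5\}$. The prunings are $\{1,4\}$, $\{2,3,4\}$ and $\{2,5\}$, and the weight of a pruning is the product of its edge weights. Two folds produce the totals for edges 4 and 5 (Fig. 1).

| Edge | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Initial weight | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ |
| Fold $\{2\}$ onto $\{3,5\}$ | $v_1$ | – | $v_2v_3$ | $v_4$ | $v_2v_5$ |
| Fold $\{1,3\}$ onto $\{4\}$ | – | – | – | $(v_1+v_2v_3)v_4$ | $v_2v_5$ |

*Fig. 1. Folding a dag onto an instance.*

Several ingredients are known. The learning model and the reduction to edge weights are those of [10]. Deleting edges along an outermost path goes back to the planar flow algorithm of Ford and Fulkerson [4], and the squeezing argument in our Lemma 6 is a form of the consecutivity property studied by Matuschke and Peis [8]. Taking a plane dag apart one boundary segment at a time is familiar from Power's pasting theorem [9] and from ear decompositions in graph drawing (see e.g. [1, Section 5]). The folding rule extends the classical series and parallel reductions. Our contribution is to use this rule in place of both the duality and the forward–backward algorithm. None of the cited results is needed to prove the simulation.

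Sections 2 and 3 set up the problem and reduce it to computing sums over prunings. Section 4 proves the folding rule, and Section 5 applies it to obtain the main result, Theorem 8. Section 6 covers the variant in which paths and prunings exchange roles.

## 2. On-line pruning of a decision dag

A *decision dag* is a finite dag $G=(V,E)$, possibly with parallel edges, that has a unique source $\mathtt s$ and a unique sink $\mathtt t\ne\mathtt s$. Paths are directed and are identified with their edge sets. Every path extends to an $\mathtt s$–$\mathtt t$ path. A *pruning* is a set $R\subseteq E$ such that $|R\cap P|=1$ for every $\mathtt s$–$\mathtt t$ path $P$. We write $\mathscr R(G)$ for the set of prunings.

A *planar* decision dag comes with a drawing in which each edge is a continuous, strictly descending curve and edges meet only at common endpoints.¹ The edges leaving a node are then ordered from left to right. These orders are all that the algorithm reads from the drawing.

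In trial $t=1,2,\dots$ the learner is shown an $\mathtt s$–$\mathtt t$ path $P_t$, each edge $e$ of which offers a prediction $\xi_t(e)$. A pruning $R$ predicts $x_{t,R}=\xi_t(e)$, where $e$ is its edge on $P_t$. The learner announces its own prediction $\hat y_t$, sees the outcome $y_t$, and is charged a loss $L(y_t,\hat y_t)$.

¹ This is the setting of [10, Section 3], where the dual dag is defined from such a drawing. It is asserted there that every acyclic planar graph with a source and a sink has one, but $\mathtt s$ and $\mathtt t$ must also lie on a common face. For example, $K_5$ minus the edge $\mathtt{st}$ has no such drawing, and neither proof applies to it.

## 3. Inefficient direct algorithm

The *direct algorithm* treats each pruning $R$ as an expert with a weight $w_{t,R}\ge0$, and predicts $\hat y_t=\mathtt{pred}(\boldsymbol w_t,\boldsymbol x_t)$. We impose the conditions of [10].

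**Definition 1.** A direct algorithm is *admissible* if the following hold.

1. The function $\mathtt{pred}$ is *projection-preserving*. That is, if the experts are partitioned into classes whose members predict alike, then replacing each class by one expert with the total weight of the class does not change the value of $\mathtt{pred}$.
2. The update is *multiplicative*: $w_{t+1,R}=w_{t,R}\,f(x_{t,R},\hat y_t,y_t)$ for some function $f\ge0$.
3. The initial weights are $w_{1,R}=\prod_{e\in R}v_{1,e}$ for given edge weights $v_{1,e}\ge0$.

Examples are the weighted average algorithm [7], which competes with the best pruning, and the exponentiated gradient algorithm [6], which competes with the best convex combination of prunings. As in [10], arithmetic operations and evaluations of $f$ take unit time, and $\mathtt{pred}$ takes time linear in the length of its input.

Given edge weights $\boldsymbol v$, define the *projected weight* of an edge $e$ by

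$$W_{G,\boldsymbol v}(e)=\sum_{R\in\mathscr R(G):\,e\in R}\ \prod_{g\in R}v_g .$$

The *indirect algorithm* of Fig. 2 stores only edge weights.

```
For t = 1, 2, ...
    Receive the path P_t = {e_1, ..., e_l}
    Compute the projected weights W(e_1), ..., W(e_l)
    Predict ŷ_t = pred((W(e_1), ..., W(e_l)), (ξ_t(e_1), ..., ξ_t(e_l)))
    Observe y_t
    Multiply the weight of each e in P_t by f(ξ_t(e), ŷ_t, y_t)
```

*Fig. 2. The indirect algorithm, started from the edge weights $\boldsymbol v_1$.*

**Lemma 2.** *An admissible direct algorithm and its indirect algorithm make the same predictions.*

**Proof.** Let $\boldsymbol v_t$ be the edge weights at the start of trial $t$. Assume that $w_{t,R}=\prod_{e\in R}v_{t,e}$ for all $R$, as is the case for $t=1$. Classify the prunings by their edge on $P_t$. The class of $e$ predicts $\xi_t(e)$ and has total weight $W_{G,\boldsymbol v_t}(e)$, so the two predictions agree. Each pruning $R$ then has exactly one of its edge weights updated, by the factor $f(x_{t,R},\hat y_t,y_t)$. Hence the assumption holds for $t+1$. □

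It remains to compute the projected weights along one path in linear time.

## 4. Folding a decision dag

This section does not use planarity.

**Definition 3.** A *thread* is a nonempty path $Q$ whose inner nodes are incident to no edge outside $Q$. Deleting its edges and inner nodes gives the graph $G-Q$. A *bypass* of $Q$ is a path $A$ in $G-Q$ with the same endpoints as $Q$. *Folding $Q$ onto $A$* replaces $G$ by $G'=G-Q$ and $\boldsymbol v$ by

$$v'_e=\begin{cases}v_e\sum_{q\in Q}v_q&\text{if }e\in A,\\ v_e&\text{otherwise.}\end{cases}$$

The bypass prevents the endpoints of $Q$ from becoming a new source or sink, so $G'$ is a decision dag.

**Lemma 4.** *Folding preserves projected weights: $W_{G',\boldsymbol v'}(e)=W_{G,\boldsymbol v}(e)$ for every edge $e$ of $G'$.*

**Proof.** An $\mathtt s$–$\mathtt t$ path that uses an edge of $Q$ uses all of $Q$. So the $\mathtt s$–$\mathtt t$ paths of $G$ are those of $G'$, together with the results of substituting $Q$ for $A$ in those that contain $A$. At least one does contain $A$. The substitution changes the number of edges shared with a set $R\subseteq E$ by $|R\cap Q|-|R\cap A|$. Therefore

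$$R\in\mathscr R(G)\iff R\setminus Q\in\mathscr R(G')\ \text{ and }\ |R\cap Q|=|R\cap A|. \tag{1}$$

Fix $R'\in\mathscr R(G')$. It meets the path $A$ at most once. By (1), the prunings $R$ of $G$ with $R\setminus Q=R'$ are $R'$ alone if $R'$ misses $A$, and the sets $R'\cup\{q\}$ with $q\in Q$ if $R'$ meets $A$. In both cases their total weight is $\prod_{g\in R'}v'_g$. Summing over all $R'$ that contain $e$ proves the lemma. □

## 5. Efficient implementation of the direct algorithm

Now let $G$ be planar. Its *leftmost path* $\Lambda$ is the $\mathtt s$–$\mathtt t$ path that always takes the leftmost outgoing edge. Each $\mathtt s$–$\mathtt t$ path has exactly one point at each height between $\mathtt s$ and $\mathtt t$, so paths can be compared height by height.

**Lemma 5.** *No $\mathtt s$–$\mathtt t$ path is strictly to the left of $\Lambda$ at any height.*

**Proof.** Suppose that one is, and follow it upward from that height until it first meets $\Lambda$, at $\mathtt s$ at the latest. By continuity it stays on the left until then. The meeting point is a node, since edges meet only at nodes. The path thus leaves this node by an edge to the left of the one taken by $\Lambda$, a contradiction. □

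Fix an $\mathtt s$–$\mathtt t$ path $P$. Call an edge *merging* if it is not in $P$ and its head has another incoming edge. The first merging edge on $\Lambda$ tells us where to fold.

**Lemma 6.** *If $\Lambda$ has no merging edge, then $\Lambda=P$. Otherwise, let $b$ be the head of the first merging edge on $\Lambda$, and let $a$ be the last node before $b$ on $\Lambda$ with more than one outgoing edge. Then the part $Q$ of $\Lambda$ from $a$ to $b$ is a thread with $Q\cap P=\emptyset$, and the leftmost path of $G-Q$ is $\Lambda$ with $Q$ replaced by a bypass.*

**Proof.** If $\Lambda\neq P$, then the last edge of $\Lambda$ outside $P$ enters a node of $P$, and so it is merging.

Now let $e$ be the first merging edge. The node $a$ exists, since otherwise every $\mathtt s$–$\mathtt t$ path would contain $e$, whereas some $\mathtt s$–$\mathtt t$ path enters $b$ by another edge. By the choice of $a$, each inner node of $Q$ has one outgoing edge. If $P$ used an edge of $Q$ it would therefore continue to $e$, so $Q\cap P=\emptyset$. The edges of $Q$ before $e$ are then outside $P$ and not merging, so each inner node also has one incoming edge. Thus $Q$ is a thread.

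In $G-Q$ the node $a$ keeps an outgoing edge and $b$ keeps an incoming edge. Hence $G-Q$ is a planar decision dag. Let $\Lambda'$ be its leftmost path, and let $P'$ be any of its $\mathtt s$–$\mathtt t$ paths through $b$. By Lemma 5, applied to $G$ and to $G-Q$, the path $\Lambda'$ lies weakly between $\Lambda$ and $P'$ at every height. Both of these pass through $b$, so $\Lambda'$ does too. Finally, $\Lambda'$ agrees with $\Lambda$ up to $a$ and from $b$ on, because none of those edges was deleted. □

The procedure of Fig. 3 performs these folds one after another. After each fold it resumes its walk from $a$.

```
sweep(G, v, P)
    u := s; start with an empty stack
    while u ≠ t
        push the leftmost edge e leaving u;  u := head of e
        if e is merging, then
            b := u;  σ := 0
            repeat
                pop an edge q and delete it from G
                σ := σ + v_q;  u := tail of q
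            until some edge leaves u
            follow leftmost edges from u to b, multiplying their weights by σ
```

*Fig. 3. Folding from the left. Isolated nodes are discarded, and the last line does not change $u$.*

**Lemma 7.** *The procedure `sweep` runs in time $O(|E|)$. It performs a sequence of folds that delete no edge of $P$, after which $P$ is the leftmost path.*

**Proof.** At each test of the while loop, the stack holds the current leftmost path from $\mathtt s$ to $u$ and contains no merging edge. Pushing a non-merging edge maintains this. If a merging edge is pushed, it is the first one on the leftmost path. By Lemma 6, the repeat loop then deletes exactly $Q$ and stops at $u=a$, and the last line completes the fold. The stack now holds the new leftmost path up to $a$, and deletions create no merging edges, so the invariant is maintained. On termination the leftmost path has no merging edge, and hence equals $P$.

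Each edge is pushed at most once, because it is popped only to be deleted. Its weight is multiplied at most once, because this happens when it joins the leftmost path, where it stays unless it is deleted. With doubly linked lists of outgoing edges, in-degree counters and marks on the edges of $P$, each of these steps takes constant time. □

We can now state and prove the main result.

**Theorem 8.** *Every admissible direct algorithm on the prunings of a planar decision dag $G=(V,E)$ is simulated exactly by the indirect algorithm of Fig. 2 in time $O(|E|)$ per trial.*

**Proof.** In trial $t$, make a copy of $(G,\boldsymbol v_t)$ and run `sweep` on it with $P=P_t$. Then run `sweep` on the result with left and right exchanged. By Lemma 7 this takes time $O(|E|)$. The first run makes $P_t$ leftmost. The second makes it rightmost, and keeps it leftmost because only edges outside $P_t$ are deleted.

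No node of $P_t$ now has a second outgoing edge, so the remaining dag is $P_t$ itself. Its prunings are its single edges. By Lemma 4, the weight left on each $e\in P_t$ is therefore $W_{G,\boldsymbol v_t}(e)$. The other steps of Fig. 2 take time $O(|P_t|)$, and Lemma 2 completes the proof. □

Since the predictions are identical, every loss bound for the direct algorithm holds unchanged for the indirect one. This includes the bounds against the best pruning and the best convex combination of prunings that are quoted in [10, Theorems 2 and 3].

## 6. Paths as experts

In [10] the simulation theorem is worded for the problem obtained after dualizing, in which the experts are the $\mathtt s$–$\mathtt t$ paths and the instances are prunings. Our proof does not pass through that problem. For completeness we include it, with the standard forward–backward argument used in [10].

**Proposition 9.** *With the roles of paths and prunings exchanged, Theorem 8 holds for every decision dag.*

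**Proof.** Lemma 2 uses only that an expert and an instance share exactly one edge, so it still applies. Let $\alpha(u)$ and $\beta(u)$ be the total weights of the paths from $\mathtt s$ to $u$ and from $u$ to $\mathtt t$. The $\mathtt s$–$\mathtt t$ paths through an edge $e=(a,b)$ have total weight $\alpha(a)v_e\beta(b)$. We have $\alpha(\mathtt s)=\beta(\mathtt t)=1$, and the other values satisfy

$$\alpha(u)=\sum_{e=(z,u)}\alpha(z)v_e,\qquad \beta(u)=\sum_{e=(u,z)}v_e\beta(z).$$

One pass in topological order and one in the reverse order compute them all in time $O(|E|)$. □

## 7. Concluding remarks

We obtained the linear-time simulation of Takimoto and Warmuth from one identity (Lemma 4) and one geometric observation (Lemma 5). In hindsight, each thread and its bypass in the sweep enclose a face, and $\sigma$ plays the part of the forward or backward variable of that face. Neither the algorithm nor its proof needs this.

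The sweep only adds and multiplies, so it allows zero weights and works in any commutative semiring. With $(\min,+)$ in place of $(+,\times)$ and cumulative edge losses as weights, the smallest value left on $P$ is the loss of the best pruning. The separate speed-up for series–parallel dags [10, Theorem 10] is not reconsidered here.

Because Lemma 4 holds in every decision dag, the method applies whenever a dag can be folded onto each of its instances. It would be interesting to find useful non-planar families with this property.
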